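# Designing the Sensors without the Fusion Center: The Exact Learning Curve of Decentralized Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $S$ sensors, each compressing an $M$-valued observation to one of $L$ messages, is to be designed from $n$ labeled samples of an unknown distribution. We ask how well the sensor rules can be chosen if the fusion rule may be trained later. Put $K=L^S$ and $D=SM\log L$. For fixed $L$, as $M$ and $K/D$ grow, we prove that the minimax excess Bayes risk equals $(1+o(1))\,\mathcal E\big(n\log(K/D)/K\big)$, uniformly in $n$. The function $\mathcal E$ is the value of a moment problem for Bessel functions. It decreases from $1/2$ and satisfies $\mathcal E(c)\sim\beta_*/\sqrt c$, where $\beta_*=0.2801\ldots$ is Bernstein's constant. The same analysis gives the asymptotically exact minimax error for estimating a Bayes risk on a large alphabet.

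## 1 Introduction

A decentralized detector has two parts: local rules, which turn raw observations into short messages, and a fusion rule, which turns the messages into a decision [16]. Nguyen, Wainwright and Jordan [11] proposed learning both from labeled samples, with no model for the observations. They begin with the Bayes risk $R(Q)$ of a collection $Q$ of local rules, that is, the error probability under the best fusion rule for $Q$. Their first strategy minimizes an empirical version of $R(Q)$, and their kernel method then trains both parts together. Later work has treated the consistency of surrogate losses [12], empirical divergence maximization [8] and the computational side of the design [5].

The two parts, however, need different data. Choosing the local rules requires raw observations gathered at one site, which is exactly what the communication constraint makes expensive. Once those rules are fixed, the fusion rule can be trained from labeled messages sent over the network's own links. It is therefore natural to ask *how well the sensors alone can be designed from $n$ raw samples*.

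Specifically, there are $K=L^S$ message vectors and $e^D$ deterministic choices of local rules, where $D=SM\log L$. Learning an unrestricted fusion rule incurs a worst-case excess risk of order $\min\{1,\sqrt{K/n}\}$ [4, Ch. 14]. One might expect sensor design to cost as much as this, or else only $\sqrt{D/n}$. Neither guess is right. We determine the minimax excess risk up to a factor $1+o(1)$ at every sample size. It stays near $1/2$ until $n$ is of order $K/\log(K/D)$, follows a universal curve in that range, and is thereafter asymptotic to
$$\beta_*\sqrt{\frac{K}{n\log(K/D)}}.$$

The closest selection result that we know is due to Beretta, Harms and Koch [1]. They find, up to constant factors, the number of samples needed to identify the relevant variables of a noiseless Boolean function without learning the function. For a single fixed $Q$, evaluating $R(Q)$ amounts to estimating an $L_1$ distance. Valiant and Valiant [17, 18] showed that this takes order $K/\log K$ samples. Jiao, Han and Weissman [6] obtained the rate $\sqrt{K/(n\log n)}$ for $n\gtrsim K/\log K$ and $\log n\lesssim\log K$. These results also leave constant factors open, and we know of no exact asymptotics even for a fixed $Q$. Cai and Low [3] found Bernstein's constant in the exact risk of estimating the $\ell_1$ norm of bounded Gaussian means, and obtained the rate for unbounded means.

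Our general plan goes back to Lepski, Nemirovski and Spokoiny [7]: estimate a smooth approximation of the functional without bias, and build priors from the dual of the approximation problem. Such dualities are developed further in [18] and by Polyanskiy and Wu [13], and Laguerre polynomials occur in the lower bounds of [13, 17]. Two further ingredients make the answer exact. First, we view a pair of Poisson means as squared radii in $\mathbb R^2\times\mathbb R^2$, as is customary for photon counts in optics. The sample then reveals precisely the frequencies in a ball, whose radius we compute from both sides. Second, we construct networks in which a good local rule is hidden among many bad ones while almost none of the $K$ message vectors is wasted.

Section 2 formulates the problem and examines the empirical risk. Section 3 states the main theorem and analyzes a procedure that attains it. Section 4 proves the matching lower bound, and Section 5 discusses limitations. Three proofs are deferred to the Appendix.

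## 2 Problem formulation and the plug-in strategy

We first define the design problem, and then show why the empirical risk does not solve it.

### 2.1 Formulation of the sensor design problem

Write $[M]=\{1,\dots,M\}$; logarithms are natural. The pair $(X,Y)\in[M]^S\times\{-1,+1\}$ has an arbitrary unknown law $P$, from which we see $n$ independent samples. As in [11], $\mathcal Q$ is the set of rules $Q(z|x)=\prod_tQ^t(z^t|x^t)$ with $z\in[L]^S$, and $\mathcal Q_0$ is its deterministic subset. The Bayes risk of $Q$ is
$$R(Q)=\sum_z\min\{P(Z=z,Y=1),\,P(Z=z,Y=-1)\}.$$
We study
$$\mathfrak R_n=\inf_{\widehat Q}\ \sup_P\ \mathbb E\Big[R(\widehat Q)-\min_{Q\in\mathcal Q}R(Q)\Big], \tag{1}$$
where the infimum is over all procedures, possibly randomized, that map the sample to $\mathcal Q$.

The risk $R$ is concave, and every $Q\in\mathcal Q$ is an average of deterministic rules. Drawing one of these at random does not increase the expected risk, so we may replace $\mathcal Q$ by $\mathcal Q_0$ throughout (1). Also, $\mathfrak R_n$ is nonincreasing in $n$ and at most $1/2$.

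We use the notation
$$K=L^S,\qquad D=\log|\mathcal Q_0|=SM\log L,\qquad \Lambda=\log(K/D),\qquad c=n\Lambda/K,$$
and take limits in the regime
$$L\ge2\ \text{fixed},\qquad M\to\infty,\qquad \Lambda\to\infty. \tag{2}$$
Both divergences may be arbitrarily slow. The second forces $S\to\infty$.

### 2.2 The strategy of minimizing empirical risk

The estimate $R_{emp}(Q)$ of [11, eq. (3)] is $R(Q)$ computed under the empirical distribution. It is consistent for a fixed network, but concavity biases it downward. The bias varies with $Q$, and this can ruin the selection.

**Lemma 1.** *In regime (2), if $n\to\infty$ and $n/K\to0$, then the worst-case expected excess risk of any minimizer of $R_{emp}$ over $\mathcal Q_0$ tends to $1/2$.*

*Proof.* See the Appendix. □

By contrast, we shall see that $\mathfrak R_n\to0$ as soon as $n\gg K/\Lambda$.

## 3 A band-limited algorithm

This section defines the limiting curve, describes the functions that can be estimated from message counts, and uses them to correct the empirical risk.

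### 3.1 Profiles and the limiting curve

For $s\in\mathbb R_+^2$, write $|s|=s_1+s_2$ and $\min(s)=\min\{s_1,s_2\}$. One should think of $s$ as the rescaled joint probabilities of one message vector with the two labels. Let $J_0$ be the Bessel function of order zero.

**Definition 2.** *A* profile *is a probability measure $\alpha$ on $\mathbb R_+^2$ whose* size *$\int|s|\,d\alpha$ is finite. Let $\mathcal P_c$ be the set of profiles of size at most $c$, and put*
$$\widehat\alpha(a)=\int \mathcal J_a\,d\alpha,\qquad \mathcal J_a(s)=J_0(2\sqrt{a_1s_1})\,J_0(2\sqrt{a_2s_2}).$$
*Two profiles are* matched *if their transforms agree for all $a\in\mathbb R_+^2$ with $|a|\le1$. Define*
$$\Delta(c)=\sup\Big\{\int\min(s)\,d(\alpha_0-\alpha_1):\ \alpha_0,\alpha_1\in\mathcal P_c\ \text{matched}\Big\},\qquad \mathcal E(c)=\frac{\Delta(c)}c. \tag{3}$$

We call the integral in (3) the *gap* of the pair. Bernstein's constant $\beta_*=0.280169\ldots$ is the uniform distance on $\mathbb R$ from $|t|$ to the entire functions of exponential type at most one [9, 19]. By scaling, the distance for type $\sigma$ is $\beta_*/\sigma$.

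**Theorem 3.** *In regime (2), uniformly over $n\ge1$,*
$$\mathfrak R_n=(1+o(1))\ \mathcal E\Big(\frac{n\log(K/D)}{K}\Big).$$
*In particular, $\mathfrak R_n\to1/2$ if $n\Lambda/K\to0$, and $\mathfrak R_n\sim\beta_*\sqrt{K/(n\Lambda)}$ if $n\Lambda/K\to\infty$.*

For example, if $\log M=o(S)$, an excess risk $\epsilon\to0$ requires $(1+o(1))\,\beta_*^2L^S/(\epsilon^2S\log L)$ samples. This is smaller by a factor of order $S$ than the number needed to train the fusion center.

### 3.2 Band-limited functions

For $u=(u_1,u_2)\in\mathbb R^2\times\mathbb R^2$, set $s=(\|u_1\|^2,\|u_2\|^2)$. This identifies functions and measures on $\mathbb R_+^2$ with those on $\mathbb R^4$ that are invariant under separate rotations of $u_1$ and $u_2$. The Fourier transform of a profile at $\zeta\in\mathbb R^4$ is then $\widehat\alpha(a)$, with $a_i=\|\zeta_i\|^2/4$. Hence *two profiles are matched exactly when their Fourier transforms agree on the ball of radius two*. Differentiating twice at zero shows that matched profiles have equal size.

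A *filter of band $\sigma$* is a real radial function $\varphi$ on $\mathbb R^4$ whose Fourier transform is smooth, is supported in $\{\|\zeta\|\le\sigma\}$, and equals one near the origin. Convolution with $\varphi$ on $\mathbb R^4$ preserves invariance and reproduces polynomials. By the Paley–Wiener theorem, $\varphi$ is entire, and for every $p$,
$$|\varphi(v+iv')|\le C_p(1+\|v\|)^{-p}e^{\sigma\|v'\|}. \tag{4}$$

Let $\mathcal B$ be the linear span of the functions $F*\varphi$, where $F$ is Lipschitz *as a function of $s$* and $\varphi$ is a filter of band less than two. This space contains $1$, $s_1$, $s_2$, and every $\mathcal J_a$ with $|a|<1$. For a matched pair we have $\varphi*(\alpha_0-\alpha_1)=0$, so Fubini's theorem gives
$$\int G\,d(\alpha_0-\alpha_1)=0\qquad\text{for all }G\in\mathcal B. \tag{5}$$

Write $\operatorname{osc}_c(F)=\sup_{\alpha,\alpha'\in\mathcal P_c}\int F\,d(\alpha-\alpha')$. Call a profile *symmetric* if it is unchanged by swapping $s_1$ and $s_2$.

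**Proposition 4.** *(a) The function $\mathcal E$ is positive, continuous and nonincreasing. Moreover, $\mathcal E(c)=\frac12-O(c)$ as $c\to0$, and $\sqrt c\,\mathcal E(c)\to\beta_*$ as $c\to\infty$.*

*Now fix $\epsilon>0$, and let $c$ run through a sequence with a limit in $(0,\infty]$.*

*(b) There is a single $G\in\mathcal B$ such that eventually $\operatorname{osc}_c(\min-G)\le(1+\epsilon)\Delta(c)$.*

*(c) There are constants $\delta\in(0,1)$ and $C_p$ such that eventually some matched pair of symmetric profiles has size $\bar c\in[(1+\delta)c,2c]$, has gap at least $(1-\epsilon)\,\bar c\,\mathcal E(c)$, and satisfies*
$$\|s_1-\bar c/2\|_{L^p(\alpha_i)}\le C_p\sqrt c\qquad(i=0,1;\ 1\le p<\infty). \tag{6}$$

*Proof.* See the Appendix. □

### 3.3 Correcting the empirical risk

The next lemma bounds the cost of estimating a function in $\mathcal B$ from Poisson counts. For $\lambda\in\mathbb R_+^2$, the notation $k\sim\mathrm{Poi}(\lambda)$ means that $k_1,k_2$ are independent Poisson variables with means $\lambda_1,\lambda_2$.

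**Lemma 5.** *For each $G\in\mathcal B$ there are constants $C$ and $\theta<1$ with the following property. For every $\Lambda\ge1$, there is a function $g$ on pairs of nonnegative integers such that*
$$\mathbb E_{k\sim\mathrm{Poi}(\lambda)}\,g(k)=G(\Lambda\lambda)/\Lambda\qquad\text{for all }\lambda\in\mathbb R_+^2,$$
*and increasing either argument by one changes $g$ by at most $Ce^{\theta\Lambda/2}$.*

*Proof.* By linearity, take $G=F*\varphi$ with band $\sigma<2$. The function $H(r)=(F*\varphi)(r_1,0,r_2,0)$ is entire and even in each variable. Thus $G$ is entire in $s$, with $H(r)=G(r_1^2,r_2^2)$.

Since $F$ is Lipschitz in $s$, we have $\|\nabla_{u_1}F\|\le C\|u_1\|$ almost everywhere. With (4), this gives $|\partial_1H(r)|\le C(1+|r_1|)e^{\sigma\|\operatorname{Im}r\|}$. Divide by $2r_1$ when $|r_1|\ge1$, and use the maximum principle when $|r_1|<1$, to get
$$|(\partial_1G)(r_1^2,r_2^2)|\le Ce^{\sigma\|\operatorname{Im}r\|}\qquad(r\in\mathbb C^2). \tag{7}$$

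Define $g$ by
$$\sum_k g(k)\frac{\lambda_1^{k_1}\lambda_2^{k_2}}{k_1!\,k_2!}=e^{\lambda_1+\lambda_2}\,G(\Lambda\lambda)/\Lambda,$$
so that it has the required mean. The increments $g(k_1+1,k_2)-g(k_1,k_2)$ then have exponential generating function $e^{\lambda_1+\lambda_2}(\partial_1G)(\Lambda\lambda)$.

Apply Cauchy's formula on the circles $\lambda_j=\rho_je^{i\phi_j}$, where $\rho_j=k_j+1$. With $v_j=\sqrt{\rho_j}\sin(\phi_j/2)$, we have $\operatorname{Re}\lambda_j=\rho_j-2v_j^2$ and $\operatorname{Im}\sqrt{\Lambda\lambda_j}=\sqrt\Lambda\,v_j$. Stirling's formula gives $k_j!\,e^{\rho_j}\rho_j^{-k_j}\le e\sqrt{\rho_j}$. By (7), the increment is at most
$$C\sqrt{\rho_1\rho_2}\int_{[-\pi,\pi]^2}\exp\big(-2\|v\|^2+\sigma\sqrt\Lambda\,\|v\|\big)\,d\phi$$
in absolute value. Choose $\theta\in(\sigma^2/4,1)$. Then
$$\sigma\sqrt\Lambda\|v\|\le\frac{\theta\Lambda}2+\frac{\sigma^2}{2\theta}\|v\|^2,\qquad \frac{\sigma^2}{2\theta}<2.$$
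Since $|v_j|\ge\sqrt{\rho_j}\,|\phi_j|/\pi$, the remaining Gaussian integral is $O((\rho_1\rho_2)^{-1/2})$. The second argument is treated in the same way. □

**Band-limited quantization (BQ) algorithm:**

(a) Take $G$ from Proposition 4(b) and $g$ from Lemma 5.

(b) Draw $N\sim\mathrm{Poi}(\nu)$, where $\nu=n-n^{2/3}$. If $N>n$, return any rule.

(c) For $q\in\mathcal Q_0$, let $k_z(q)$ be the numbers of positive and negative examples, among the first $N$, that $q$ maps to $z$. Return a minimizer $\widehat q$ of
$$\widehat R(q)=\frac1\nu\sum_zg(k_z(q)).$$

**Remarks:** The empirical risk has the same form, with $g(k)=\min(k)$. Thus BQ changes only the score given to each message vector. The score $g$ does not depend on $P$ or on the data.

### 3.4 Bounds on the excess risk

By passing to subsequences, it suffices to prove Theorem 3 when $c$ has a limit in $[0,\infty]$. The limit zero follows from the finite positive case, because $\mathfrak R_n\le1/2$ is monotone in $n$ and $\mathcal E(0+)=1/2$. From now on, therefore, the limit is positive or infinite. Put $\tau=c^{-1/2}$. Then $\tau=O(1)$, and $\mathcal E(c)\asymp\tau$ by Proposition 4(a). Implied constants may depend on any parameter held fixed along the sequence.

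**Proposition 6.** *The expected excess risk of BQ is at most $(1+\epsilon+o(1))\,\mathcal E(c)$, uniformly in $P$.*

*Proof.* We have $n\to\infty$ and $c\le n$, so $\mathbb P(N>n)\le e^{-n^{1/3}/2}=o(\tau)$. We may therefore analyze the procedure as if the sample were infinite.

For a fixed $q$, set $s_z=\nu\Lambda\,\big(P(Z=z,Y=1),P(Z=z,Y=-1)\big)$. Then $k_z(q)\sim\mathrm{Poi}(s_z/\Lambda)$. The profile $\alpha_q=K^{-1}\sum_z\delta_{s_z}$ has size $c\nu/n\le c$, and Lemma 5 gives
$$R(q)-\mathbb E\widehat R(q)=\frac n{c\nu}\int(\min-G)\,d\alpha_q. \tag{8}$$
Comparing $\widehat q$ with an optimal rule yields
$$R(\widehat q)-\min_qR(q)\le\frac n{c\nu}\operatorname{osc}_c(\min-G)+2\max_q\big|\widehat R(q)-\mathbb E\widehat R(q)\big|.$$
The first term is at most $(1+\epsilon+o(1))\mathcal E(c)$.

For the second term, adding one example changes $\widehat R(q)$ by at most $\gamma=Ce^{\theta\Lambda/2}/\nu$. Given $N$, the bounded differences inequality [2] makes each $\widehat R(q)$ sub-Gaussian about its conditional mean, with variance factor $N\gamma^2$. Each conditional mean is $\gamma$-Lipschitz in $N$. The maximal inequality over $e^D$ rules now gives
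$$\mathbb E\max_q\big|\widehat R(q)-\mathbb E\widehat R(q)\big|=O\big(\gamma\sqrt{\nu D}\big)=O\big(\tau\sqrt\Lambda\,e^{-(1-\theta)\Lambda/2}\big)=o(\tau). \tag{9}$$
□

## 4 A matching lower bound

We construct a prior on $P$ under which no procedure does better. The argument has four steps:

1. We show that matched profiles generate nearly identical counts.
2. We divide the observation space into regions. In each, a team of sensors can forward one of $m$ words, and one word is better than the rest.
3. We show that nothing is gained by sending a combination of the words.
4. We show that the sample does not reveal the better word.

**Step 1:** Fix $\epsilon\in(0,1)$, take the pair $\alpha_0,\alpha_1$ from Proposition 4(c), and put $W=(1+\delta/2)\Lambda$. The *count law* of a profile $\alpha$ is the law of $k\sim\mathrm{Poi}(s/W)$ with $s\sim\alpha$.

**Lemma 7.** *There are symmetric profiles $\alpha_0',\alpha_1'$ of common size $c'=(1+o(1))\bar c$, with $\operatorname{Var}(s_1)=O(c)$ under each, and with gap $1-o(1)$ times that of $(\alpha_0,\alpha_1)$, whose count laws eventually satisfy*
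$$\sum_k\Big(\sqrt{p_0(k)}-\sqrt{p_1(k)}\Big)^2\le e^{-(1+\delta/4)\Lambda}. \tag{10}$$

*Proof.* Let $d(k)$ be the difference of the count laws of $\alpha_0$ and $\alpha_1$. We use the following classical facts [15]. The Laguerre polynomials $\mathcal L_j$ are orthonormal in $L^2(\mathbb R_+,e^{-t}dt)$, and for $t,\lambda\ge0$,
$$|\mathcal L_j(t)|\le e^{t/2},\qquad e^{-\lambda}\sum_j\mathcal L_j(t)\frac{\lambda^j}{j!}=J_0(2\sqrt{t\lambda}),\qquad |J_0(t)|\le\min\{1,t^{-1/2}\}.$$
They give
$$\sum_kd(k)\,\mathcal L_{k_1}(a_1)\mathcal L_{k_2}(a_2)=(\widehat\alpha_0-\widehat\alpha_1)(a/W),$$
and the right side vanishes for $|a|\le W$. By (6), the event $\min(s)<\bar c/4$ has probability $O(\tau)$. Hence $|\widehat\alpha_i(a/W)|\le C\tau\big(1+W^{1/2}(a_1a_2)^{-1/4}\big)$. Parseval's identity yields
$$\sum_kd(k)^2\le C\tau^2\int_{|a|>W}\Big(1+\frac W{\sqrt{a_1a_2}}\Big)e^{-|a|}\,da=O\big(\tau^2We^{-W}\big). \tag{11}$$

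To pass to (10), we add a small common component. Set
$$A=e^{\delta\Lambda/50},\qquad H=A^2\sqrt c,\qquad\lambda_0=\frac{\bar c}{2W},\qquad\mathcal I=[\lambda_0-2H,\lambda_0+2H]\cap\mathbb R_+.$$
Let $\alpha_i'=(1-A^{-5})\alpha_i+A^{-5}\pi$, where under $\pi$ the vector $s/W$ is uniform on $\mathcal I^2$. Since $|s_1-\bar c/2|\le2WA^2\sqrt c$ under $\pi$, the claims about size, variance and gap follow.

Let $\mathcal K$ be the set of $k$ with $|k_j-\lambda_0|\le H$ for $j=1,2$. For such $k$, the gamma density $e^{-\lambda}\lambda^{k_j}/k_j!$ has mean and variance $k_j+1=o(H^2)$. By Chebyshev's inequality it gives mass at least $1/2$ to $\mathcal I$. Thus $p_0(k)\ge A^{-5}(8H)^{-2}$ on $\mathcal K$.

The $p$th absolute central moment of a Poisson variable of mean $\lambda$ is $O((1+\lambda)^{p/2})$. With (6), this gives $\|k_j-\lambda_0\|_{L^p}=O(\sqrt c)$ under both original count laws. Hence $\sum_{k\notin\mathcal K}|d(k)|=O(A^{-2p})$ for every $p$. The left side of (10) is therefore at most
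$$\sum_{k\in\mathcal K}\frac{d(k)^2}{p_0(k)}+\sum_{k\notin\mathcal K}|d(k)|=O\big(A^9We^{-W}+A^{-2p}\big).$$
A large fixed $p$ completes the proof. □

**Step 2:** Fix an integer $m\ge2$. Let $b$ be the least integer such that $B=L^b\ge\Lambda^3$. Since $\Lambda\le S\log L$, we have $b=O(\log S)$.

Call the first $\lceil S/2\rceil$ sensors *selectors*. From the others, form $T=\lfloor\lfloor S/2\rfloor/b\rfloor$ disjoint *teams* of $b$ sensors. Divide $[L]^{\lceil S/2\rceil}$ into $T$ equal groups, discarding fewer than $T$ elements. A *site* of team $t$ is an assignment of symbols from $[L]$ to all sensors outside that team, with the selector part in group $t$. Divide the sites of each team into $I=\lfloor(M-L)/L^m\rfloor$ equal *regions*, discarding fewer than $I$ sites.

Let $V$ be the number of sites in a region. Since $TI\asymp D/b$, the ratio $K/(TIB)$ tends to infinity, so the discarded fractions vanish and
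$$TI\cdot V\cdot B=(1-o(1))K,\qquad V=e^{(1+o(1))\Lambda}. \tag{12}$$

An observation is specified by a site, in the $i$th region of team $t$, and by $m$ words $w=(w_1,\dots,w_m)\in[B]^m$, each of $b$ digits in base $L$. Sensors outside the team observe the symbols of the site. Each team member is responsible for one digit position. It observes $i$ together with that digit of all $m$ words, coded as a symbol in $\{L+1,\dots,M\}$.

In each region, a rule in $\mathcal Q_0$ induces a *team rule* $f:[B]^m\to[B]$. There are at most $B^{L^m}=\Lambda^{O(1)}$ possible team rules. They include the projections $f_j(w)=w_j$, and they can be chosen independently in different regions. The messages are always a function of the site and $f(w)$. If all sensors forward the symbols $1,\dots,L$ unchanged, the messages also determine the site and $f(w)$.

We now define the prior. Each region independently receives a uniform index $j^*\in[m]$. For each of its sites, each $j\in[m]$ and each $l\in[B]$, independently draw
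$$s_{j,l}=(s^+_{j,l},s^-_{j,l})\sim\begin{cases}\alpha_1'&j=j^*,\\ \alpha_0'&j\ne j^*.\end{cases}$$
Let $p_j^\pm$ be the distribution on $[B]$ proportional to $s^\pm_{j,\cdot}$, or the uniform distribution if that vector vanishes. Under $P$, the site and the label are uniform and independent. Given the site and $Y=\pm1$, the words have law $P^\pm=\bigotimes_jp_j^\pm$.

Define the advantage of a team rule at a site by
$$v(f)=\frac12\sum_C|P^+(C)-P^-(C)|,$$
where $C$ ranges over the level sets of $f$. Revealing the site can only help the fusion center. Hence every $q\in\mathcal Q_0$, with its induced team rules $f$, satisfies
$$R(q)\ge\frac12-\frac12\operatorname*{avg}_{\text{sites}}v(f), \tag{13}$$
with equality when the symbols $1,\dots,L$ are forwarded.

**Step 3:** Put $v_i=\int|s_1-s_2|\,d\alpha_i'/c'$. Lemma 7 and the identity $2\min(s)=|s|-|s_1-s_2|$ give
$$v_i=O(\tau),\qquad \tfrac12(v_1-v_0)\ge(1-\epsilon-o(1))\,\mathcal E(c). \tag{14}$$
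Write $\mathbb E_j$ for expectation given $j^*=j$.

**Lemma 8.** *Every $f:[B]^m\to[B]$ has deterministic weights $h_j(f)\in[0,1]$ such that, uniformly in $f$,*
$$\sum_jh_j(f)\le1+o(1),\qquad \mathbb E_jv(f)\le v_0+(v_1-v_0)h_j(f)+o(\tau),\qquad \mathbb E_jv(f)^2=O(\tau^2).$$
*Moreover, given $j^*=j$, we have $\|v(f_j)-v_1\|_{L^2}=O(\tau/\sqrt B)$.*

*Proof.* See the Appendix. □

Given $j^*$, the $V$ sites of a region are independent. Therefore
$$\mathbb E_j\max_f\Big|\operatorname*{avg}_{\text{region}}v(f)-\mathbb E_jv(f)\Big|=O\big(\tau B^{L^m}/\sqrt V\big)=o(\tau),$$
where the maximum is over the possible team rules. Now take any procedure, and let $\widehat f$ be the team rule it chooses in a region. Compare it, using (13), with the rule that forwards $1,\dots,L$ and uses $f_{j^*}$ in every region. Its excess risk, averaged over the prior, is at least
$$\frac{v_1-v_0}2\Big(1-\operatorname*{avg}_{\text{regions}}\mathbb E\,h_{j^*}(\widehat f)\Big)-o(\tau). \tag{15}$$

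**Step 4:** Fix a region. We claim that the laws of the whole sample, given different values of this region's $j^*$, are within $o(1)$ in total variation.

For each site of the region, each sign $y$ and each $j$, generate an infinite independent sequence of draws from $p_j^y$. Realize the examples with this site and label by reading successive entries of the $m$ sequences. The number of entries read is binomial, with mean $(1+o(1))Bc/(2\Lambda)$ by (12).

From each sequence, also cut an initial *list*, of independent Poisson length with mean $\sum_ls^y_{j,l}/W$. For each site, $j$ and $l$, count the occurrences of $l$ in the positive and the negative list. Given $j^*$, these pairs of counts are independent. They have law $p_1$ if $j=j^*$ and law $p_0$ otherwise. Given the counts, each list is in uniformly random order. Changing $j^*$ alters the laws of $2VB$ pairs. By (10), (12) and subadditivity of squared Hellinger distance, the law of the lists changes by $o(1)$ in total variation.

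It remains to check that the lists are long enough. Under the prior, given $j^*$, each length is a sum of $B$ independent nonnegative variables. These have mean $\lambda=c'/(2W)$ and second moment $O(\lambda+\lambda^2)$. The expected length $B\lambda$ exceeds the binomial mean by a factor of at least $(1+\delta)/(1+\delta/2)-o(1)$.

For independent nonnegative variables $\xi_l$, the inequality of [10] states that
$$\mathbb P\Big(\sum_l\xi_l\le\sum_l\mathbb E\xi_l-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_l\mathbb E\xi_l^2}\Big).$$
Apply this and the binomial Chernoff bound at the midpoint of the two means. A given list is too short with probability $e^{-\Omega(B/\Lambda)}=e^{-\Omega(\Lambda^2)}$. There are only $2mV=e^{O(\Lambda)}$ lists, so with probability $1-o(1)$ none is too short.

On that event, the sample is a fixed function of the lists, the sequence of sites and labels, and the examples in other regions. The last two are independent of $j^*$ and the lists. This proves the claim.

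Since $0\le h_j\le1$ and $\sum_jh_j\le1+o(1)$, the claim gives $\mathbb E\,h_{j^*}(\widehat f)\le1/m+o(1)$. By (14) and (15),
$$\mathfrak R_n\ge\big((1-1/m)(1-\epsilon)-o(1)\big)\,\mathcal E(c).$$
As $m$ and $\epsilon$ are arbitrary, this and Proposition 6 prove Theorem 3. □

The same argument determines how well a single design can be evaluated.

**Corollary 9.** *Let $(Z,Y)$ have an arbitrary law on $[K]\times\{-1,+1\}$, with Bayes risk $R$. Given $n$ independent samples, as $K\to\infty$ and uniformly in $n\ge1$,*
$$\inf_{\widetilde R}\sup_P\mathbb E|\widetilde R-R|=\big(\tfrac12+o(1)\big)\,\mathcal E\Big(\frac{n\log K}K\Big).$$

*Proof.* Set $D=1$ and $\Lambda=\log K$. Suppose first that $c$ has a limit in $(0,\infty]$. By (8), the bias of $\widehat R$ lies in a known interval of length at most $(1+\epsilon+o(1))\mathcal E(c)$. Correct by its midpoint and apply (9) to get the upper bound.

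For the lower bound, use one site and one word, with $B=K$. Draw all the pairs $s_l$ from $\alpha_i'$, where $i$ is uniform on $\{0,1\}$. The calculation for projections in Lemma 8 gives $\mathbb E|R-(1-v_i)/2|=o(\tau)$. The argument of Step 4 shows that the two laws of the sample are within $o(1)$ in total variation. Every estimator thus has average error at least $(v_1-v_0)/4-o(\tau)$, and (14) applies.

If $c\to0$, use monotonicity in $n$ for the lower bound and the constant estimate $1/4$ for the upper bound. □

## 5 Conclusions

Designing the sensors takes fewer samples than training the fusion center, by a factor of order $\log(K/D)$, and one function $\mathcal E$ describes the whole learning curve. Minimizing the empirical risk does not achieve this saving, but a different score on the same counts does. The upper bound uses only the numbers of rules and of message vectors. It therefore holds for any family of $e^D$ maps into $K$ cells with $D\ge1$ and $K/D\to\infty$.

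The result has three limitations. It is statistical: BQ searches over $\mathcal Q_0$, and we give no efficient way to perform that search. The lower bound lets $M$ grow and uses dependent sensors, so the constant may differ for a fixed small alphabet, and conditionally independent sensors form a different problem. Finally, we have identified $\mathcal E$ through (3) and found its behavior at both ends, but we have no closed form in between.

## Appendix

**Proof of Lemma 1:** Fix $\delta\in(0,1)$. Sensor 1 observes a uniform pair $(U,U')\in[L]\times\{-1,+1\}$. Independently, the other sensors observe a word in $[L]^{S-1}$. There are $L$ special words, each of probability $\delta/L$, and the remaining words are equally likely. At the $l$th special word, $Y=1$ exactly when $U=l$. At all other words, $Y=U'$.

Sending $U'$ gives risk at most $\delta$. Sending $U$ gives risk at least $(1-\delta)/2$, whatever the other sensors do. Yet if sensor 1 sends $U$ and the others forward their symbols, empirical errors arise only from repeated ordinary words. Then $\mathbb ER_{emp}=O(n/K)\to0$.

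If the message of sensor 1 is not a bijective function of $U$, it merges two observations with different values of $U$. These have opposite labels at some special word. With probability tending to one, all such rules have $R_{emp}\ge\delta/(4L^2)$. So with probability tending to one, the minimizer sends $U$ and has excess risk at least $(1-3\delta)/2$. Let $\delta\to0$. □

**Proof of Proposition 4:** Mixtures of matched pairs are matched. Hence $\Delta$ is concave and nondecreasing, with $0\le\Delta(c)\le c/2$. It follows that $\mathcal E$ is continuous and nonincreasing on $(0,\infty)$. Averaging a pair with its reflection makes it symmetric and preserves matching, size and gap.

We use the following construction twice. Let $\varphi$ be a filter whose transform equals one on the ball of radius two, and let $\mu_0$ be a compactly supported invariant signed measure. The transform of $\mu=\mu_0-\mu_0*\varphi$ vanishes on that ball. If $\mu\neq0$, its positive and negative parts have equal mass, and their normalizations $\alpha_1$ and $\alpha_0$ are matched.

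*Small $c$.* Take $\mu_0=\frac12(\delta_{(t,0)}+\delta_{(0,t)})-\delta_{(t/2,t/2)}$. As a measure on $\mathbb R^4$, it is supported on $\|u\|=\sqrt t$ and annihilates polynomials of degree at most three. Taylor's theorem gives $\int(1+\|u\|^2)|\mu_0*\varphi|\,du=O(t^2)$. The resulting pair has size $t+O(t^2)$ and gap $t/2+O(t^2)$. Thus $\mathcal E(c)=\frac12-O(c)$. Since $\Delta$ is nondecreasing, it is positive everywhere.

*Part (b), finite limit.* Fix $c_1$ slightly above the limit of $c$, and a filter $\varphi$ of band less than two. The function $\rho=\min-\min*\varphi$ is continuous and is $O(1+\sqrt{|s|})$. So $\alpha\mapsto\int\rho\,d\alpha$ is continuous on the weakly compact convex set $\mathcal P_{c_1}$.

Let $G_0$ range over the span of the $\mathcal J_a$ with $|a|<1$. Sion's minimax theorem [14] gives
$$\inf_{G_0}\operatorname{osc}_{c_1}(\rho-G_0)=\sup_{\alpha_0,\alpha_1\in\mathcal P_{c_1}}\ \inf_{G_0}\int(\rho-G_0)\,d(\alpha_0-\alpha_1)=\Delta(c_1).$$
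Indeed, the inner infimum is $-\infty$ for an unmatched pair, and by (5) it equals the gap for a matched pair. Take $G=\min*\varphi+G_0$ with $G_0$ nearly optimal. Then (b) follows from $\operatorname{osc}_c\le\operatorname{osc}_{c_1}$ and the continuity of $\Delta$.

*Part (c), finite limit.* Take a symmetric pair that nearly attains $\Delta(c_1)$. Mixing in a distant common symmetric component of small weight makes its size exactly $c_1$.

Let $\psi$ be a radial Schwartz function with $\psi(0)=1$, whose Fourier transform is nonnegative and supported in the unit ball. Multiply both measures by $\psi(tu)^2$, for a small $t>0$. They now have all moments, and their transforms agree on the ball of radius $2-2t$. Normalizing and applying the map $u\mapsto(1-t)u$ makes them matched again. As $t\to0$, their size and gap tend to the original values by dominated convergence. One such pair serves for all large indices of the sequence.

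For large $c$ we use the coordinates
$$\xi=\frac{\|u_1\|-\|u_2\|}{\sqrt2},\qquad\eta=\frac{\|u_1\|+\|u_2\|}{\sqrt2},\qquad\text{so that}\quad\min(s)=\frac{|s|}2-\eta|\xi|.$$
The map $u\mapsto(\xi,\eta)$ is 1-Lipschitz. It is also *asymptotically flat*: if $\eta(u)\to\infty$ with $\xi(u)$ bounded, then along a subsequence $(\xi,\eta)(u+v)-(\xi,\eta)(u)$ converges to a pair of orthonormal linear forms in $v$.

For a filter $\varphi$, let $\varphi_1$ and $\varphi_2$ be its one- and two-dimensional marginals. For functions on $\mathbb R$, write $\mathsf Tf=f-f*\varphi_1$. Put $\chi_\ell(t)=(1-|t|/\ell)_+$.

*Large $c$: the approximant.* Fix $\sigma<2$ and $\epsilon'>0$. Choose a real entire function $f$ of type at most $\sigma$ such that $E=|\cdot|-f$ satisfies $\|E\|_\infty\le\beta_*/\sigma+\epsilon'$. Choose a filter of band less than two whose transform equals one near the ball of radius $\sigma$. The Paley–Wiener–Schwartz theorem gives $\mathsf Tf=0$. Hence $\mathsf TE=\mathsf T|\cdot|$, which is bounded, Lipschitz, and tends to zero at infinity. In particular, $E=\mathsf TE+E*\varphi_1$ is Lipschitz.

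Put $f_\ell=|\cdot|-\chi_\ell E$. Since $\chi_\ell$ is $(1/\ell)$-Lipschitz,
$$\mathsf Tf_\ell=(1-\chi_\ell)\,\mathsf T|\cdot|+O(1/\ell)$$
uniformly. Fix $\ell\ge1$ with $\|\mathsf Tf_\ell\|_\infty\le\epsilon'$, and define
$$F=\eta|\xi|-(\eta-2\ell)_+\,\chi_\ell(\xi)E(\xi).$$
This function is Lipschitz in $s$. Its first term is $|s_1-s_2|/2$. On the support of the second, both $\|u_i\|$ are of order $\eta$, and the gradient in $u$ is $O(\eta)$.

We claim that $\limsup_{\|u\|\to\infty}|F-F*\varphi|/\eta\le\epsilon'$. It suffices to consider sequences on which $\xi$ has a limit in $[-\infty,\infty]$.

- If $\xi\to\xi_0\in\mathbb R$, flatness gives $(F-F*\varphi)/\eta\to\mathsf Tf_\ell(\xi_0)$.
- If $\xi\to\pm\infty$, subtract from $F$ the polynomial $\pm\eta\xi=\pm(s_1-s_2)/2$, which $\varphi$ reproduces. For each fixed $v$, the remainder eventually vanishes at $u-v$, so the limit is zero.

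In both cases the integrand, divided by $\eta(u)$, is dominated by $C(1+\|v\|)^2|\varphi(v)|$.

It follows that $G=|s|/2-F*\varphi\in\mathcal B$ satisfies $|\min-G|\le(\beta_*/\sigma+3\epsilon')\sqrt{|s|}+C$. By (5) and Jensen's inequality,
$$\Delta(c)\le\operatorname{osc}_c(\min-G)\le2(\beta_*/\sigma+3\epsilon')\sqrt c+2C. \tag{16}$$

*Large $c$: the profiles.* Fix $\sigma>2$ and $0<\kappa<\beta_*/\sigma$. Take a filter of band $\sigma$ whose transform equals one on the ball of radius two. There is a $\psi\in C_c^\infty(\mathbb R)$ with
$$\int|t|\,\mathsf T\psi(t)\,dt>\kappa\|\mathsf T\psi\|_1.$$
Otherwise, the Hahn–Banach theorem would give $E\in L^\infty$ with $\|E\|_\infty\le\kappa$ and $\mathsf T(|\cdot|-E)=0$. Then $|\cdot|-E$ would agree almost everywhere with an entire function of type at most $\sigma$, contradicting $\kappa<\beta_*/\sigma$.

Put $\Psi(\xi,t)=\psi(\xi)\chi_\ell(t)/\ell$ and $\Phi=\Psi-\Psi*\varphi_2$. Then $\int\Phi\,dt=\mathsf T\psi$ and $\|\Phi\|_1=\|\mathsf T\psi\|_1+O(1/\ell)$. Fix $\ell$ so that $\iint|\xi|\,\Phi>\kappa\|\Phi\|_1$.

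For large $r$, apply the construction above to the measure $\mu_0$ with density $\Psi(\xi,\eta-r)$ on $\mathbb R^4$. View the density of $\mu$ as a function of $\xi$ and $t=\eta-r$. By flatness, it tends to $\Phi$ pointwise as $r\to\infty$. By (4) and the Lipschitz property, it is bounded by $C_p(1+|\xi|+|t|)^{-p}$ for every $p$, uniformly in $r$.

Lebesgue measure on $\mathbb R^4$ becomes $2\pi^2(\eta^2-\xi^2)\,d\xi\,d\eta$ on $\{|\xi|\le\eta\}$. Therefore $\mu/(2\pi^2r^2)\to\Phi\,d\xi\,dt$ in every polynomially weighted $L^1$ space. The resulting matched pair has size $r^2+O(r)$, and $\|s_j-r^2/2\|_{L^p}=O(r)$ under both profiles for $j=1,2$. Its gap is
$$\int\eta|\xi|\,d(\alpha_1-\alpha_0)=(1+o(1))\,2r\,\frac{\iint|\xi|\,\Phi}{\|\Phi\|_1}\ge2\kappa r \tag{17}$$
for large $r$.

Let $\sigma\to2$ in both constructions, with $\epsilon'\to0$ and $\kappa\to\beta_*/2$. Then (16) and (17) give $\Delta(c)\sim\beta_*\sqrt c$, completing (a). When $c\to\infty$, part (b) now follows from (16). Part (c) follows from (17) by taking $r^2=(1+2\delta)c$ with $\delta$ small, and symmetrizing. □

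**Proof of Lemma 8:** Condition on $j^*$. The variables $\omega^\pm_{j,l}=2s^\pm_{j,l}/c'-1$ have mean zero and variance $O(\tau^2)$. The measures
$$\widetilde P^\pm(w)=B^{-m}\prod_j\big(1+\omega^\pm_{j,w_j}\big)$$
are multiples of $P^\pm$, and their masses differ from one by $O(\tau/\sqrt B)$ in $L^2$. We may replace $P^\pm$ by $\widetilde P^\pm$ in $v(f)$ at that cost. The same remark, applied to one coordinate, shows that $v(f_j)$ is within $O(\tau/\sqrt B)$ in $L^2$ of $\frac1{2B}\sum_l|\omega^+_{j,l}-\omega^-_{j,l}|$. This is an average of independent terms, which proves the assertion about projections.

Let $\mu$ be the uniform measure on $[B]^m$. Expanding the products gives
$$\frac{\widetilde P^+(w)-\widetilde P^-(w)}2=\mu(w)\sum_{\emptyset\ne U\subseteq[m]}F_U(w_U),\qquad F_U(w_U)=\frac12\Big(\prod_{j\in U}\omega^+_{j,w_j}-\prod_{j\in U}\omega^-_{j,w_j}\Big).$$
For a fixed $U$, the variables $F_U(w_U)$ are centered, have second moment $O(\tau^2)$, and are uncorrelated for distinct $w_U$. Minkowski's inequality gives the bound on $\mathbb E_jv(f)^2$. For the mean, we use the triangle inequality and treat each $U$ separately.

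Suppose $|U|\ge2$. The sum $\sum_{w\in C}\mu(w)F_U(w_U)$ has second moment $O(\tau^2\mu(C)B^{-2})$. There are at most $B$ level sets $C$. By the Cauchy–Schwarz inequality, their total contribution is $O(\tau/\sqrt B)$.

For $U=\{j\}$, put $\mu_{C,j,l}=\mu(C\cap\{w_j=l\})$. Call the triple $(C,j,l)$ *heavy* if
$$\mu_{C,j,l}>B^{-1/3}\max\{\mu(C),1/B\}.$$
For a given $C$, the sum of $\mu_{C,j,l}F_{\{j\}}(l)$ over the nonheavy $l$ has $L^2$ norm $O(\tau B^{-1/6}\max\{\mu(C),1/B\})$. Summing over $C$ gives $O(\tau B^{-1/6})$.

Let $H_j$ be the set of $w$ for which $(C,j,w_j)$ is heavy, where $C$ is the level set containing $w$. Put $h_j(f)=\mu(H_j)$. The heavy terms for coordinate $j$ contribute at most $h_j(f)\,\mathbb E|F_{\{j\}}|$. This last expectation is $v_1$ if $j=j^*$, and $v_0$ otherwise.

Each pair $(C,j)$ has at most $B^{1/3}$ heavy values $l$. Hence, for $i\ne j$,
$$\mu(H_i\cap H_j)\le B\cdot B^{2/3}\cdot B^{-2}=B^{-1/3},$$
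and so $\sum_jh_j(f)\le1+m^2B^{-1/3}$. Adding the contributions, and using $v_0=O(\tau)$, proves the lemma. □

## References

[1] L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] O. A. Hanna, Y. H. Ezzeldin, T. Sadjadpour, C. Fragouli, and S. Diggavi. On distributed quantization for classification. arXiv:1911.00216, 2019.

[6] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10):6672–6706, 2018.

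[7] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[8] M. A. Lexa. Quantization via empirical divergence maximization. arXiv:1111.1738, 2011.

[9] D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constructive Approximation*, 25:303–366, 2007.

[10] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

[11] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Decentralized detection and classification using kernel methods. Technical Report 658, Department of Statistics, University of California, Berkeley, 2004.

[12] X. Nguyen, M. J. Wainwright, and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37(2):876–904, 2009.

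[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[16] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*, pages 297–344. JAI Press, 1993.

[17] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. STOC*, 2011.

[18] G. Valiant and P. Valiant. The power of linear estimators. In *Proc. FOCS*, 2011.

[19] R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1:333–348, 1985.
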